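\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\Large\bf Optimal inference for rank correlations and other $U$-statistics under measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurement error distorts rank correlations. To decide whether such a correlation is large enough to matter, Bastian and Bissantz (2025) inserted a deconvolution density estimator into the associated $U$-functional and stated a central limit theorem with a slow rate. For Laplace errors and a latent density with two integrable derivatives, that rate is slower than $n^{-1/5}$.

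We show that in the same situation every rank correlation can be estimated at the rate $n^{-1/2}$, with a normal limit and a valid bootstrap. More generally, let the errors be ordinary smooth of order $\beta>1$ and let the density have smoothness $s\ge1$ in $L^1$. For every non-constant rank kernel, in any dimension and of any degree, we determine the minimax rate including its logarithmic factors. It is parametric exactly when $s>\beta-1/2$, and one estimator attains it without knowledge of $s$. For arbitrary bounded kernels we correct the normalization in the earlier limit theorem, give finite sample bounds for the normal and bootstrap approximations, and find the optimal worst case rate. No moments of the latent variables are needed.
\end{abstract}

\section{Introduction}

Many quantities can be recorded only after an instrument has added noise to them. The usual description of such data is
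\begin{equation}\label{model}
 Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the latent vectors $X_i\in\R^d$ have an unknown density $f$ and the errors have a known density $\psi$. We consider ordinary smooth errors, whose characteristic function decays like $|t|^{-\beta}$, and ask how accurately one can learn a parameter $\theta=\E[k(X_1,\dots,X_m)]$ with a bounded kernel $k$.

\medskip
\textbf{The question comes from the study of exoplanets.} \citet{BB} examined the rank correlation between the surface gravity of Hot Jupiters and the activity of their host stars, both of which are measured with error. Since a tiny correlation has little physical meaning, they tested the relevant hypotheses
\begin{equation}\label{hyp}
 H_0(\Delta):|\theta|\le\Delta\qquad\text{vs}\qquad H_1(\Delta):|\theta|>\Delta .
\end{equation}
Their estimator $\hat\theta_h$ replaces $f$ by a kernel deconvolution estimator with bandwidth $h$. Their main theorem concerns $d=m=2$ and densities with integrable second derivatives. It states that $\sqrt n h^{1+\beta}(\hat\theta_h-\theta)$ has a non-degenerate normal limit when $\sqrt n h^{1+\beta}\to\infty$ and $\sqrt n h^{3+\beta}\to0$. The resulting rate is slower than $n^{-1/(3+\beta)}$.

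\medskip
\textbf{Our Contributions:}\\
We show that much more is possible, and that the optimal rate is governed by the invariance properties of $k$. For densities with smoothness $s$ in $L^1$ we obtain the following minimax rates.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Kernel & Smoothness & Minimax rate\\\hline
bounded (worst case) & $s>0$ & $n^{-s/(2s+2\beta)}$\\\hline
shift invariant (worst case) & $s>\beta$ & $n^{-1/2}$\\
 & $s<\beta$ & $n^{-s/(s+\beta)}$\\\hline
any non-constant rank kernel, & $s>\beta-1/2$ & $n^{-1/2}$\\
$\beta>1$ & $1\le s=\beta-1/2$ & $n^{-1/2}(\log n)^{3/2}$\\
 & $1\le s<\beta-1/2$ & $(\log n/n)^{2s/(2s+2\beta-1)}$
\end{tabular}
\end{center}
None of them depends on $d$ or $m$. The last three rows are our main result (Theorems \ref{t2} and \ref{t3}). They are attained by adding a nonlinear bias correction to $\hat\theta_h$, and the corrected estimator does not depend on $s$. For $s>\beta-1/2$ it is asymptotically normal and yields a bootstrap test of \eqref{hyp} with power against alternatives at distance $n^{-1/2}$. The first three rows are attained by $\hat\theta_h$ itself. Our analysis of $\hat\theta_h$ (Theorem \ref{t1}) also shows that $\sqrt n h^{1+\beta}(\hat\theta_h-\theta)$ tends to zero. The earlier limit theorem therefore needs a different normalization, which we provide.

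\medskip
\underline{On the technical side} the upper bounds rest on two facts. If $k$ is shift invariant, a high frequency in one argument contributes only when another argument also carries a high frequency. If $k$ is a rank kernel, one argument may be measured in the Kolmogorov norm while the others are measured in $L^1$. We therefore estimate each frequency band of $f$ by a function that is close to the data in the first norm and small in the second. For the lower bound we hide narrow oscillations at random places and on many scales at once.

Several ingredients are borrowed. The doubling of the bias exponent is familiar from the functional $\int f^2$ \citep{BR,GN}. \citet{CL} found that quadratic functionals require thresholding when smoothness is measured in $L^p$ with $p<2$. Minimizing variation inside a Kolmogorov tube is the idea of the taut string \citep{DK}, and Lemma \ref{lgood} is an oscillation bound in the spirit of \citet{Stute}. Sparse random alternatives are standard \citep{IS,CCT}, as is the heavy tailed base density of \citet{Fan}.

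\medskip
\textbf{Further Related Literature:}\\
Optimal rates for estimating $f$ go back to \citet{Fan}, and linear functionals are treated by \citet{BC}. \citet{ST} prove a Donsker theorem that covers the univariate distribution function when $\beta<1/2$, and \citet{BDL} give a bootstrap version. For $\beta>1/2$ the distribution function cannot be estimated at the parametric rate over Sobolev classes \citep{DGJ}. Our limit theorem therefore does not follow from the delta method. The closest minimax result for a nonlinear functional is due to \citet{Butucea}. She determines the rate for $\int f^2$ in dimension one over $L^2$-Sobolev classes, where the elbow lies at $s=\beta+1/4$.

\medskip
\underline{For rank statistics} the theory without errors starts with \citet{Hoeffding}. \citet{KNS} correct Kendall's and Spearman's coefficients by an expansion for small error variance. \citet{Dattner} studies $\p(X<Y)$ under supersmooth errors, and \citet{MP} test exact independence of the latent variables. We are not aware of earlier minimax rates for rank correlations in model \eqref{model}.

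\medskip
\textbf{Structure of the paper:}\\
Section \ref{results} defines the estimators and states the results. Section \ref{laplace} specializes them to the error model used for the Hot Jupiter data. Section \ref{proofs} contains the proofs.

\section{Results}\label{results}

In \eqref{model} all variables $X_1,\dots,X_n,\epsilon_1,\dots,\epsilon_n$ are independent. Let $P$ be the law of $Z_1$ and $P_n$ the empirical measure of the observations, and write $Pu=\int u\,dP$. We denote the maximum norm on $\R^d$ by $|\cdot|$, convolution by $\star$, and the Fourier transform by $\Phi_u(t)=\int e^{i\langle t,x\rangle}u(x)\,dx$. For a random variable, $\norm{Y}_{L^2}=(\E Y^2)^{1/2}$.

Fix $m\ge2$ and a kernel $k:(\R^d)^m\to\R$. For integrable functions put
\[
 \Lambda(u_1,\dots,u_m)=\int k(x_1,\dots,x_m)\prod_{i=1}^m u_i(x_i)\,dx_1\cdots dx_m,
 \qquad \theta(u)=\Lambda(u^{[m]}),
\]
where $u^{[r]}$ stands for $r$ copies of $u$. The target is $\theta=\theta(f)$, and $k_1(x)=\E[k(x,X_2,\dots,X_m)]$.

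We call $k$ \emph{shift invariant} if it is unchanged when the same vector is added to all arguments. We call it a \emph{rank kernel} if it is a function of the signs of the coordinate differences $x_{il}-x_{i'l}$. Rank kernels are shift invariant. Up to a constant factor, they include the kernels of Kendall's $\tau$, Spearman's $\rho$, Hoeffding's $D$ and the sign covariance of \citet{BD}.

Given a smoothing kernel $K$, let $K_h=h^{-d}K(\cdot/h)$ and define $D_h$ by $\Phi_{D_h}(t)=\Phi_K(ht)/\Phi_\psi(t)$. The estimator of \citet{BB} is
\[
 \hat\theta_h=\theta(\hat f_h),\qquad \hat f_h=D_h\star P_n=\frac1n\sum_{i=1}^nD_h(\cdot-Z_i).
\]
The mean of $\hat f_h$ is $f_h=K_h\star f$.

\begin{assumption}\ \label{ass}
\begin{enumerate}
\item[(A1)] $\Phi_K$ is real, even and infinitely differentiable. It equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$.
\item[(A2)] $\Phi_\psi$ is $2d+1$ times continuously differentiable. There are $\beta,c,C>0$ such that, for all partial derivatives $\partial^q$ of order $0\le q\le2d+1$,
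\[
 |\Phi_\psi(t)|\ge c(1+|t|)^{-\beta},\qquad |\partial^q\Phi_\psi(t)|\le C(1+|t|)^{-\beta-q}.
\]
\item[(A3)] For some $s,L>0$, $f$ lies in the class $\F=\F(s,L)$ of densities with $\norm{f-K_h\star f}_1\le Lh^s$ for all $h>0$.
\item[(A4)] $k$ is measurable and symmetric, and $|k|\le1$.
\end{enumerate}
\end{assumption}

Condition (A3) describes a ball in the Besov space $B^s_{1,\infty}$. For an integer $s$ it holds with some $L$ whenever the derivatives of $f$ of order $s$ are integrable, so the setting of \citet{BB} is $s=2$. It places no restriction on the tails of $f$. Condition (A2) holds for $\Phi_\psi(t)=(1+t^\top\Sigma t/2)^{-\beta/2}$ with $\Sigma$ positive definite, and $\beta=2$ gives the Laplace law. Theorems \ref{t1} and \ref{t4} use (A2) only through the bound $\norm{D_h}_1\le Ch^{-\beta}$, which \citet{BB} also use.

The constants hidden in $\lesssim$ depend only on $d,m,s,L,K,\psi$ and the constant $A$ below. In lower bounds for a fixed kernel they may also depend on $k$. In particular, all upper bounds are uniform over $\F$. We write $W$ for the Wasserstein distance of order one, and a random variable in its argument stands for its law. Finally let
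\[
 I_h(z)=\Lambda\big(D_h(\cdot-z),f_h^{[m-1]}\big),\qquad \sigma_h^2=m^2\Var I_h(Z_1).
\]

\begin{theorem}\label{t1}
Assume (A1) to (A4), $0<h\le1$ and $nh^{2\beta}\ge1$. Put $e_n=h^{2s}+(nh^{2\beta})^{-1}$ if $k$ is shift invariant, and $e_n=h^{s}+(nh^{2\beta})^{-1}$ otherwise.
\begin{enumerate}
\item[(i)] We have
\[
 \norm{\hat\theta_h-\theta-m(P_n-P)I_h}_{L^2}\lesssim e_n,\qquad
 W\big(\hat\theta_h-\theta,\N(0,\sigma_h^2/n)\big)\lesssim e_n .
\]
Hence $\sqrt n(\hat\theta_h-\theta)/\sigma_h\to\N(0,1)$ in law whenever $\sqrt n\,e_n/\sigma_h\to0$.
\item[(ii)] We have $\sigma_h\lesssim h^{-\beta}$ and $\liminf_{h\to0}\sigma_h^2\ge m^2\Var k_1(X_1)$.
\item[(iii)] Let $k$ be shift invariant. If $s<\beta$, then $\sigma_h\lesssim h^{s-\beta}$. If $s>\beta$, then $\sigma_h\lesssim1$ and $\sigma_h$ has a limit $\sigma$ as $h\to0$. In that case $\sqrt n(\hat\theta_h-\theta)\to\N(0,\sigma^2)$ in law whenever $nh^{4s}\to0$ and $nh^{4\beta}\to\infty$.
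\end{enumerate}
\end{theorem}

With $h=n^{-1/(2s+2\beta)}$, the theorem bounds $\norm{\hat\theta_h-\theta}_{L^2}$ by the rates in the first three rows of the table.

\medskip
\textbf{Remark: The Earlier Normalization}\\
For $s=2$ and the bandwidths of \citet{BB}, parts (i) and (ii) give
\[
 \sqrt n h^{1+\beta}\norm{\hat\theta_h-\theta}_{L^2}\lesssim h+\sqrt n h^{3+\beta}+\frac{h^2}{\sqrt n h^{1+\beta}}\longrightarrow0 .
\]
So the positive limiting variance in their Theorem 2.1 cannot be correct.\footnote{We read their condition $\int_{\R^2}\sqrt{F(1-F)}<\infty$ as the moment condition that they describe after stating it. Taken literally it fails for every bivariate distribution function, because $F(t_1,t_2)$ tends to the first marginal as $t_2\to\infty$.} The kernel $k\equiv1$ gives a direct check: then $\hat\theta_h=\theta=1$, while their variance formula is positive. The discrepancy arises where their proof computes the variance of an integral as an integral of pointwise variances. Their bootstrap test does not depend on the normalization, and Corollary \ref{cor} gives conditions under which it is valid.

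\subsection{Rank Kernels and Optimal Rates}

For rank kernels we assume $\beta>1$ and write $\gamma=\beta-1/2$. For $n\ge4$ put
\[
 \omega=\sqrt{\frac{\log n}{n}},\qquad j_0=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad
 j_1=\lfloor\log_2\omega^{-2}\rfloor,\qquad \lambda_j=A\,\omega\,2^{j\gamma}.
\]
We use $\hat\theta_h$ with the large bandwidth $h=2^{-j_0}$ and estimate its bias separately. Let $P_n'$ and $P_n''$ be the empirical measures of the first $\lfloor n/2\rfloor$ observations and of the remaining ones. Define
\[
 B_0=D_1,\qquad B_j=D_{2^{-j}}-D_{2^{1-j}},\qquad M_j=K_{2^{-j-1}}-K_{2^{2-j}}\qquad(j\ge1),
\]
and let $\norm{u}_\KS=\sup_x|\int_{(-\infty,x]}u|$ be the Kolmogorov norm.
\begin{enumerate}
\item For $j_0<j\le j_1$, choose $u_j\in L^1$ that minimizes $\norm{u}_1$, up to an error $e^{-n}$, subject to
\begin{equation}\label{tube}
 \norm{u-B_j\star P_n''}_\KS<\lambda_j .
\end{equation}
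The constraint set is open and non-empty. A measurable choice is therefore the first suitable member of a fixed dense sequence in $L^1$.
\item Put $\hat b=\sum_{j_0<j\le j_1}M_j\star u_j$. If $\norm{\hat b}_1>1$, replace $\hat b$ by $0$.
\item With $\hat f_h'=D_h\star P_n'$, define
\[
 \tilde\theta=\hat\theta_h+\theta(\hat f_h'+\hat b)-\theta(\hat f_h').
\]
\end{enumerate}
Neither $s$ nor $L$ enters this construction. Its accuracy is
\[
 r_n=\begin{cases}
 n^{-1/2}, & s>\gamma,\\
 n^{-1/2}(\log n)^{3/2}, & s=\gamma,\\
 (\log n/n)^{s/(s+\gamma)}, & s<\gamma.
 \end{cases}
\]

\begin{theorem}\label{t2}
Assume (A1) to (A4) with $\beta>1$, and let $k$ be a rank kernel. There is a constant $A_0$, depending only on $d$, $K$ and $\psi$, such that the following holds for every $A\ge A_0$.
\begin{enumerate}
\item[(i)] $\sup_{f\in\F}\norm{\tilde\theta-\theta}_{L^2}\lesssim r_n$.
\item[(ii)] If $s>\beta-1/2$, then $I_{2^{-j}}$ converges in $L^2(P)$ to a function $I$ as $j\to\infty$. Uniformly over $\F$,
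\[
 \sqrt n\,\norm{\tilde\theta-\theta-m(P_n-P)I}_{L^2}\to0,\qquad
 W\big(\sqrt n(\tilde\theta-\theta),\N(0,\sigma^2)\big)\to0,
\]
where $\sigma^2=m^2\Var I(Z_1)\ge m^2\Var k_1(X_1)$.
\end{enumerate}
\end{theorem}

To state that these rates cannot be improved, let
\[
 \mathcal R_n(k)=\inf_{\vartheta}\sup_{f\in\F}\E_f|\vartheta-\theta(f)|,
\]
where the infimum runs over all estimators based on $Z_1,\dots,Z_n$.

\begin{theorem}\label{t3}
Assume (A1) and (A2), let $s,L>0$, and consider kernels that satisfy (A4). The following holds for all large $n$.
\begin{enumerate}
\item[(i)] The supremum of $\mathcal R_n(k)$ over all kernels is $\gtrsim n^{-s/(2s+2\beta)}$. The supremum over shift invariant kernels is $\gtrsim n^{-1/2}+n^{-s/(s+\beta)}$.
\item[(ii)] Let $\beta>1$ and let $k$ be any rank kernel that is not almost everywhere constant. Then $\mathcal R_n(k)\gtrsim n^{-1/2}+n^{-s/(s+\gamma)}$. If $s\ge1$, then $\mathcal R_n(k)\gtrsim r_n$.
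\end{enumerate}
\end{theorem}

Thus all non-trivial rank functionals are equally hard to estimate. A few cases are not settled here. For rank kernels with $\beta>1$, $s<1$ and $s\le\gamma$, our bounds differ by a power of $\log n$. For rank kernels with $\beta\le1$, Theorem \ref{t1} gives the parametric rate when $s>\beta$, and we make no optimality claim when $s\le\beta$. We also leave aside the boundary $s=\beta$ for general shift invariant kernels.

\subsection{A Bootstrap Procedure}

Let $\hat\theta_h^*$ be the plug-in estimator computed from $n$ draws with replacement from the data. Write $\mathcal L^*$ and $\E^*$ for the conditional law and expectation given the data. Let $q^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathcal L^*(\hat\theta_h^*-\hat\theta_h)$, and put $\hat v=\{\E^*(\hat\theta_h^*-\hat\theta_h)^2\}^{1/2}$.

\begin{theorem}\label{t4}
Under the assumptions of Theorem \ref{t1},
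\[
 \E\,W\big(\mathcal L^*(\hat\theta_h^*-\hat\theta_h),\N(0,\sigma_h^2/n)\big)
 +\E\big|\hat v-\sigma_h/\sqrt n\big|\lesssim(nh^{2\beta})^{-1}.
\]
\end{theorem}

The same resampling scheme serves both estimators. In particular, the bias correction in $\tilde\theta$ has to be computed only once. Below, $z_{1-\alpha}$ denotes the standard normal quantile.

\begin{corollary}\label{cor}
Let $\Delta>0$ and $0<\alpha<1$, and consider one of the following cases.
\begin{enumerate}
\item[(a)] $\bar\theta=\tilde\theta$ and $h=2^{-j_0}$, in the setting of Theorem \ref{t2}(ii) with $\sigma>0$.
\item[(b)] $\bar\theta=\hat\theta_h$, in the setting of Theorem \ref{t1} with $\sqrt n\,e_n/\sigma_h\to0$.
\end{enumerate}
Then
\[
 \lim_{n\to\infty}\p\big(|\bar\theta|-\Delta>q^*_{1-\alpha}\big)=
 \begin{cases}0,&|\theta|<\Delta,\\ \alpha,&|\theta|=\Delta,\\ 1,&|\theta|>\Delta.\end{cases}
\]
In case (a), along any sequence $f_n\in\F$ with $\sqrt n(|\theta(f_n)|-\Delta)\to\mu\in\R$ and $\sigma(f_n)\to\sigma_0>0$, the rejection probability tends to $\p(\N(0,1)>z_{1-\alpha}-\mu/\sigma_0)$.
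\end{corollary}

\textbf{Remark: Confidence Intervals}\\
In both cases Theorem \ref{t4} gives $\sqrt n\,\hat v/\sigma_h\to1$ in probability. Hence $\bar\theta\pm z_{1-\alpha/2}\,\hat v$ has asymptotic coverage $1-\alpha$. In case (a) its length is of order $n^{-1/2}$, and the coverage is uniform over $\{f\in\F:\sigma(f)\ge\sigma_0\}$ for every $\sigma_0>0$.

\section{Rank correlations under Laplace errors}\label{laplace}

For the Hot Jupiter data, \citet{BB} use bivariate Laplace errors, so that $\beta=2$. Suppose, as they do, that $f$ has integrable second derivatives. Their bandwidth conditions force $\sqrt n h^{1+\beta}=o(n^{1/5})$. Theorem \ref{t1} gives the rate $n^{-1/4}$ for every bounded kernel. Since $s=2>3/2$, Theorem \ref{t2} gives the rate $n^{-1/2}$ for every rank kernel.

For the two coefficients used in that study, the limit is never degenerate. Let $F$ be the distribution function of $X_1$, with marginals $F_1$ and $F_2$. Up to a positive factor and to summands that depend on one coordinate only, $k_1(x)$ equals $F(x)$ for Kendall's $\tau$ and $F_1(x_1)F_2(x_2)$ for Spearman's $\rho$. A bivariate density with integrable second derivatives has a continuous version, which is positive on some rectangle. The continuous function $k_1$ has a positive mixed increment over this rectangle, so it is not constant there. Hence $\Var k_1(X_1)>0$, and Corollary \ref{cor}(a) applies without further conditions.

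These conclusions are asymptotic. We have not studied the numerical solution of the convex problem \eqref{tube} or the behaviour of $\tilde\theta$ in small samples.

\section{Proofs}\label{proofs}

With $y$ ranging over $(\R^d)^{m-1}$, put
\[
 \norm{u}_k=\sup_y\Big|\int k(x,y)u(x)\,dx\Big|\le\norm{u}_1,\qquad
 I^{(j)}(z)=\Lambda\big(B_j(\cdot-z),f^{[m-1]}\big).
\]
We call $v\in L^1$ \emph{regular} if $\norm{v}_1\lesssim1$ and $\norm{v-K_\eta\star v}_1\lesssim\eta^s$ for all $\eta>0$. Both $f$ and $f_h$ are regular. For $j\ge1$, $\Phi_{B_j}$ vanishes unless $2^{j-2}<|t|<2^j$. Symmetry and multilinearity give
\begin{equation}\label{tele}
 \theta(u)-\theta(v)=\sum_{r=0}^{m-1}\Lambda\big(u-v,u^{[r]},v^{[m-1-r]}\big).
\end{equation}
We use the mean central limit theorem \citep{Goldstein}. It states that iid centred variables $Y_i$ with variance $\varsigma^2>0$ satisfy $W(\sum_{i\le n}Y_i/(\varsigma\sqrt n),\N(0,1))\le\E|Y_1|^3/(\varsigma^3\sqrt n)$. Hence, also when $\varsigma=0$,
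\begin{equation}\label{meanclt}
 W\Big(\frac1n\sum_{i=1}^nY_i,\N(0,\varsigma^2/n)\Big)\le\frac{\norm{Y_1}_\infty}{n}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{t1}}
\begin{proof}
(i) Lemma \ref{lmom} with $v=f_h$ gives
\begin{equation}\label{lin}
 \norm{\hat\theta_h-\theta(f_h)-m(P_n-P)I_h}_{L^2}\lesssim(nh^{2\beta})^{-1}.
\end{equation}
By \eqref{tele}, $|\theta(f)-\theta(f_h)|\lesssim\norm{f-f_h}_1\lesssim h^s$. The Fourier transform of $f-f_h$ vanishes for $|t|\le1/(2h)$. For shift invariant $k$, Lemma \ref{lshift} therefore improves the bound on each term of \eqref{tele} to $Ch^{2s}$. This proves the first inequality. Lemma \ref{lker} gives $\norm{I_h}_\infty\lesssim h^{-\beta}$. Since $h^{-\beta}/n\le e_n$, the second inequality follows from \eqref{meanclt}.

(ii) The bound on $\norm{I_h}_\infty$ gives $\sigma_h\lesssim h^{-\beta}$. As $D_h\star\psi=K_h$,
\[
 \E[I_h(Z_1)\mid X_1=x]=\Lambda\big(K_h(\cdot-x),f_h^{[m-1]}\big)=(K_h\star k_1)(x)+O(h^s).
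\]
The right side is bounded and tends to $k_1(x)$ almost everywhere. Conditioning does not increase the variance, and the second claim follows.

(iii) By Lemma \ref{lker},
\[
 I_h(z)=\sum_{j:\,2^j<4/h}\Lambda\big((K_h\star B_j)(\cdot-z),f_h^{[m-1]}\big).
\]
The $j$th term is bounded by $C2^{j(\beta-s)}$. This is clear for $j=0$ and follows from Lemma \ref{lshift} for $j\ge1$. Summation gives both bounds on $\sigma_h$. As $h\to0$, the $j$th term tends to $I^{(j)}(z)$ uniformly in $z$, because $K_h\star B_j\to B_j$ and $f_h\to f$ in $L^1$. For $s>\beta$, dominated convergence shows that $I_h$ converges uniformly, so $\sigma_h$ converges. The bandwidth conditions say that $\sqrt n\,e_n\to0$, and (i) completes the proof.
\end{proof}

\begin{Lemma}\label{lker}
For $j\ge0$ and $0<h\le1$,
\[
 \int(1+2^j|x|)\,|B_j(x)|\,dx\lesssim2^{j\beta},\qquad
 D_h=\sum_{j:\,2^j<4/h}K_h\star B_j,\qquad \norm{D_h}_1\lesssim h^{-\beta}.
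\]
The constants depend only on $d$, $K$ and $\psi$.
\end{Lemma}
\begin{proof}
By (A2), $|\partial^q(1/\Phi_\psi)(t)|\lesssim(1+|t|)^{\beta-q}$ for $q\le d+2$. For $j\ge1$ the function
\[
 t\mapsto\Phi_{B_j}(2^jt)=\frac{\Phi_K(t)-\Phi_K(2t)}{\Phi_\psi(2^jt)}
\]
is supported in $1/4\le|t|\le1$, so its derivatives up to order $d+2$ are $O(2^{j\beta})$. Integration by parts in the inversion formula gives $|B_j(x)|\lesssim2^{j(\beta+d)}(1+2^j|x|)^{-d-2}$. The same argument applies to $\Phi_{B_0}=\Phi_K/\Phi_\psi$, and the first claim follows.

Let $J$ be the largest integer with $2^J<4/h$. Then $\sum_{j\le J}B_j=D_{2^{-J}}$, and $\Phi_K(2^{-J}t)=1$ for $|t|\le1/h$. This gives the second claim, and the third follows by summation.
\end{proof}

\begin{Lemma}\label{lmom}
Let $(V_1,\dots,V_n)$ be either $(1,\dots,1)$ or a multinomial vector with parameters $(n;1/n,\dots,1/n)$ that is independent of the data. Put
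\[
 \xi=\frac1n\sum_{i=1}^nV_i\{D_h(\cdot-Z_i)-f_h\},\qquad\zeta=(\sqrt nh^\beta)^{-1}.
\]
For $1\le r\le m$ and bounded measurable $\kappa$ on $(\R^d)^r$,
\begin{equation}\label{mom}
 \Big\lVert\int\kappa\,\xi^{\otimes r}\Big\rVert_{L^2}\lesssim\norm{\kappa}_\infty\zeta^r .
\end{equation}
If $\zeta\lesssim1$ and $v$ is non-random with $\norm{v}_1\lesssim1$, then
\[
 \norm{\theta(v+\xi)-\theta(v)-m\Lambda(\xi,v^{[m-1]})}_{L^2}\lesssim\zeta^2 .
\]
\end{Lemma}
\begin{proof}
The functions $D_h(\cdot-Z_i)-f_h$ are independent and centred, and their $L^1$ norms are at most $Ch^{-\beta}$. Expand the square of the integral in \eqref{mom} as $n^{-2r}$ times a sum over $(i_1,\dots,i_{2r})$. By Fubini's theorem, a term has mean zero if some index occurs exactly once. There are $O(n^r)$ other terms. By H\"older's inequality, each has absolute mean at most $C\norm{\kappa}_\infty^2h^{-2r\beta}\E V_1^{2r}$, and $\E V_1^{2r}$ is bounded in $n$. This proves \eqref{mom}. The remainder in the last claim equals $\sum_{r=2}^m\binom mr\Lambda(\xi^{[r]},v^{[m-r]})$, and \eqref{mom} applies to each summand.
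\end{proof}

\begin{Lemma}\label{lshift}
Let $k$ be shift invariant, let $v_2,\dots,v_m$ be regular, and let $a>0$. There is a function $\nu$ on $(\R^d)^{m-1}$ with $\norm{\nu}_1\lesssim a^{-s}$ such that
\[
 \Lambda(u,v_2,\dots,v_m)=\iint k(x,y)u(x)\nu(y)\,dx\,dy
\]
for every $u\in L^1$ with $\Phi_u(t)=0$ for $|t|\le a$. In particular, $|\Lambda(u,v_2,\dots,v_m)|\lesssim a^{-s}\norm{u}_k$ for such $u$.
\end{Lemma}
\begin{proof}
Put $v_i^\flat=K_{m/a}\star v_i$ and $\nu=\bigotimes_iv_i-\bigotimes_iv_i^\flat$. Exchanging one factor at a time gives $\norm{\nu}_1\lesssim a^{-s}$. It remains to show that $\Lambda(u,v_2^\flat,\dots,v_m^\flat)=0$. By shift invariance this quantity equals
\[
 \int k(0,y_2,\dots,y_m)\Big\{\int u(x)\prod_{i=2}^mv_i^\flat(x+y_i)\,dx\Big\}\,dy .
\]
Each $v_i^\flat$ has a continuous Fourier transform supported in $|t|\le a/m$. For fixed $y$, the product therefore has the form $\int e^{i\langle t,x\rangle}G_y(t)\,dt$, with $G_y$ integrable and supported in $|t|\le a$. The inner integral equals $\int\Phi_uG_y=0$.
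\end{proof}

\subsection{Rank Kernels}

In this subsection $k$ is a rank kernel, $\beta>1$ and $h=2^{-j_0}$, so that $h^{-1}=n^{o(1)}$. We may assume that $n$ is large. Put
\[
 b_j=B_j\star P,\qquad \delta=\hat b-(f-f_h),\qquad
 \rho_n=\sum_{j>j_0}2^{-js}\min\{\omega2^{j\gamma},2^{-js}\}.
\]

\noindent\textbf{Proof of Theorem \ref{t2}}
\begin{proof}
Let $\xi'=\hat f_h'-f_h$. Then $\hat f_h'+\hat b=f+\delta+\xi'$. The function $\delta$ is independent of $\xi'$, and $\norm{f+\delta}_1\le\norm{K}_1+1$. Apply Lemma \ref{lmom} to the first half of the sample, conditionally on the second, once with $v=f+\delta$ and once with $v=f_h$. Together with \eqref{lin} this gives
\[
 \tilde\theta-\theta=m(P_n-P)I_h+E_1+E_2+E_3+E_4,
\]
where $\norm{E_4}_{L^2}\lesssim(nh^{2\beta})^{-1}=o(n^{-1/2})$ and
\begin{align*}
 E_1&=\theta(f+\delta)-\theta(f),\\
 E_2&=m\Lambda\big(\xi',(f+\delta)^{[m-1]}\big)-m\Lambda\big(\xi',f^{[m-1]}\big),\\
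 E_3&=m\Lambda\big(\xi',f^{[m-1]}\big)-m\Lambda\big(\xi',f_h^{[m-1]}\big)
 =m(P_n'-P)\Big(\sum_{j\le j_0}I^{(j)}-I_h\Big).
\end{align*}
Both $E_1$ and $\norm{\delta}_k$ are always bounded by a constant. Lemmas \ref{lgood} and \ref{ldet} therefore give
\[
 \norm{E_1}_{L^2}\lesssim\rho_n+n^{-1},\qquad
 \big(\E\norm{\delta}_k^2\big)^{1/2}\lesssim\omega^{s/(s+\gamma)} .
\]
Next, $E_2=m\int\kappa\,\xi'$ with
\[
 \kappa(x)=\int k(x,y)\big\{(f+\delta)^{\otimes(m-1)}-f^{\otimes(m-1)}\big\}(y)\,dy .
\]
Exchanging one factor at a time and using the symmetry of $k$, we get $\norm{\kappa}_\infty\lesssim\norm{\delta}_k$. A conditional application of \eqref{mom} yields
\[
 \norm{E_2}_{L^2}\lesssim n^{-1/2}h^{-\beta}\omega^{s/(s+\gamma)}=o(n^{-1/2}).
\]
Lemma \ref{lvar} bounds $E_3$ and $\sigma_h$. Altogether, uniformly over $\F$,
\begin{equation}\label{master}
\begin{split}
 \norm{\tilde\theta-\theta-m(P_n-P)I_h}_{L^2}&\lesssim\rho_n+n^{-1/2}h^{s-\gamma}+o(n^{-1/2}),\\
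 \sigma_h&\lesssim\sum_{j\le j_0}2^{j(\gamma-s)} .
\end{split}
\end{equation}
The two terms of the minimum in $\rho_n$ cross at $2^j=\omega^{-1/(s+\gamma)}$.

If $s<\gamma$, the series is geometric on both sides of this point, so $\rho_n\lesssim\omega^{2s/(s+\gamma)}=r_n$. All other contributions are at most $n^{-1/2+o(1)}=o(r_n)$.

If $s=\gamma$, there are $O(\log n)$ terms equal to $\omega$, followed by a geometric tail. So $\rho_n\lesssim\omega\log n=r_n$, while $\sigma_h\lesssim\sqrt{\log n}$.

If $s>\gamma$, then $\sigma_h\lesssim1$ and $\sqrt n\,\rho_n\lesssim\sqrt{\log n}\;2^{-(s-\gamma)j_0}\to0$. This completes the proof of (i), and shows that the remainder in \eqref{master} is $o(n^{-1/2})$ in this case.

For (ii), Lemma \ref{lvar} shows that $I=\sum_{j\ge0}I^{(j)}$ converges in $L^2(P)$ and that $\norm{I_{2^{-J}}-I}_{L^2(P)}\lesssim2^{-J(s-\gamma)}$. This gives the linear expansion and $|\sigma_h-\sigma|\lesssim h^{s-\gamma}$. By \eqref{meanclt},
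\[
 W\big(m\sqrt n(P_n-P)I_h,\N(0,\sigma_h^2)\big)\lesssim n^{-1/2}h^{-\beta}\to0,
\]
which proves the normal approximation. The lower bound on $\sigma^2$ follows from Theorem \ref{t1}(ii).
\end{proof}

The next three lemmas use two geometric facts. First, for fixed $y$ the function $k(\cdot,y)$ is constant on each of at most $m^d$ open rectangles, which cover $\R^d$ up to a null set. By inclusion and exclusion,
\begin{equation}\label{orth}
 k(\cdot,y)=\sum_lc_l\1_{(-\infty,x_l]}\quad\text{a.e.},\qquad
 x_l\in(-\infty,\infty]^d,\quad\sum_l|c_l|\le(2m)^d .
\end{equation}
In particular, $\norm{u}_k\le(2m)^d\norm{u}_\KS$.

Second, $\int B_j=0$ for $j\ge1$, so that
\begin{equation}\label{cancel}
 \int_{(-\infty,x]}B_j(v-z)\,dv=\int B_j(u)\big(\1\{z\le x-u\}-\1\{z\le x\}\big)\,du .
\end{equation}
Change one coordinate of $x$ at a time. This writes the difference of indicators as a signed sum of at most $d$ indicators of rectangles $Q$, each with a side of length at most $|u|$. Since $\beta>1$, $\Phi_\psi$ is integrable along each coordinate axis. The marginal densities of $\epsilon_1$, and hence those of $Z_1$, are thus bounded by a constant that depends only on $\psi$. So each of these rectangles satisfies
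\begin{equation}\label{thin}
 P(Q)\lesssim|u| .
\end{equation}

\begin{Lemma}\label{lvar}
For all $j,J\ge0$,
\[
 \norm{I^{(j)}}_{L^2(P)}\lesssim2^{j(\gamma-s)},\qquad
 \Big\lVert I_{2^{-J}}-\sum_{j\le J}I^{(j)}\Big\rVert_{L^2(P)}\lesssim2^{J(\gamma-s)} .
\]
\end{Lemma}
\begin{proof}
By \eqref{cancel}, \eqref{thin}, Minkowski's inequality and Lemma \ref{lker}, we have for $j\ge1$
\[
 \sup_x\Big\lVert\int_{(-\infty,x]}B_j(v-Z_1)\,dv\Big\rVert_{L^2}
 \lesssim\int|u|^{1/2}|B_j(u)|\,du\lesssim2^{j\gamma}.
\]
For $j=0$ the left side is at most $\norm{B_0}_1$. By \eqref{orth} and Minkowski's inequality, every integrable $\nu$ satisfies
\[
 \Big\lVert\iint k(x,y)B_j(x-Z_1)\nu(y)\,dx\,dy\Big\rVert_{L^2}\lesssim2^{j\gamma}\norm{\nu}_1 .
\]
The first claim is trivial for $j=0$. For $j\ge1$, take $\nu$ from Lemma \ref{lshift} with $a=2^{j-2}$. For the second claim take $\nu=f_{2^{-J}}^{\otimes(m-1)}-f^{\otimes(m-1)}$, which has norm $O(2^{-Js})$, and sum over $j\le J$.
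\end{proof}

\begin{Lemma}\label{lgood}
There is $A_0=A_0(d,K,\psi)$ such that for $A\ge A_0$ the event
\[
 \mathcal A=\big\{\norm{B_j\star P_n''-b_j}_\KS<\lambda_j\text{ for all }1\le j\le j_1\big\}
\]
has probability at least $1-2n^{-2}$.
\end{Lemma}
\begin{proof}
Divide each axis into $n$ intervals of marginal $P$-probability $1/n$. At most $(n+1)^{2d}$ rectangles have their corners on this grid. By Bernstein's inequality and a union bound, with probability at least $1-2n^{-2}$ they all satisfy
\[
 |(P_n''-P)(Q)|\le C_d\big(\omega\sqrt{P(Q)}+\omega^2\big).
\]
Every rectangle lies between two grid rectangles, the inner one possibly empty, whose probabilities differ by at most $2d/n$. The inequality therefore extends to all rectangles, with a larger $C_d$. On this event \eqref{cancel}, \eqref{thin} and Lemma \ref{lker} give
\[
 \norm{B_j\star(P_n''-P)}_\KS\lesssim\int|B_j(u)|\big(\omega|u|^{1/2}+\omega^2\big)\,du
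 \lesssim\omega2^{j\gamma}\big(1+\omega2^{j/2}\big).
\]
The constants depend only on $d$, $K$ and $\psi$, and $\omega2^{j/2}\le1$ for $j\le j_1$.
\end{proof}

\begin{Lemma}\label{ldet}
For large $n$ we have, on the event $\mathcal A$,
\[
 \norm{\delta}_k\lesssim\omega^{s/(s+\gamma)},\qquad|\theta(f+\delta)-\theta(f)|\lesssim\rho_n .
\]
\end{Lemma}
\begin{proof}
For $j\ge1$ we have $b_j=f_{2^{-j}}-f_{2^{1-j}}$. Hence $\norm{b_j}_1\lesssim2^{-js}$ and $f-f_h=\sum_{j>j_0}b_j$ in $L^1$. Let $j_0<j\le j_1$. On $\mathcal A$ the function $b_j$ satisfies \eqref{tube}. Since $2^j\le n$, it follows that
\[
 \norm{u_j}_1\le\norm{b_j}_1+e^{-n}\lesssim2^{-js},\qquad\norm{u_j-b_j}_\KS\le2\lambda_j .
\]
As $\norm{M_j}_1\le2\norm{K}_1$, the sum defining $\hat b$ has norm $O(h^s)$. For large $n$ it is therefore not replaced by $0$.

The function $\Phi_{M_j}$ equals $1$ on the support of $\Phi_{b_j}$, so $M_j\star b_j=b_j$. Thus $\delta=\sum_{j>j_0}\delta_j$, where $\delta_j=M_j\star(u_j-b_j)$ for $j\le j_1$ and $\delta_j=-b_j$ for $j>j_1$. We have $\norm{M_j\star u}_\KS\le\norm{M_j}_1\norm{u}_\KS$, and $\omega2^{j\gamma}\ge1$ for $j>j_1$. With \eqref{orth} we obtain, for all $j>j_0$,
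\[
 \norm{\delta_j}_1\lesssim2^{-js},\qquad\norm{\delta_j}_k\lesssim\min\{\omega2^{j\gamma},2^{-js}\}.
\]
Summing the second bound proves the first claim.

Moreover, $\Phi_{\delta_j}$ vanishes unless $2^{j-3}<|t|<2^{j+1}$. So $K_\eta\star\delta_j=\delta_j$ when $2^{j+2}\eta\le1$, and
\[
 \norm{\delta-K_\eta\star\delta}_1\lesssim\sum_{j:\,2^{j+2}\eta>1}2^{-js}\lesssim\eta^s .
\]
Hence $f+\delta$ is regular. By \eqref{tele} and Lemma \ref{lshift},
\[
 |\theta(f+\delta)-\theta(f)|\le\sum_{r=0}^{m-1}\sum_{j>j_0}\big|\Lambda\big(\delta_j,(f+\delta)^{[r]},f^{[m-1-r]}\big)\big|
 \lesssim\sum_{j>j_0}2^{-js}\norm{\delta_j}_k\lesssim\rho_n .\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

We use the following consequence of \citet[Theorem 2.2(iii)]{Tsybakov}. Let $\mathbb Q_0$ be the law of the sample under some $f_0\in\F$. Let $\mathbb Q_1$ be a mixture of its laws under densities $f\in\F$ with $|\theta(f)-\theta(f_0)|\ge\rho$. Then
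\begin{equation}\label{lecam}
 \mathcal R_n(k)\ge\frac\rho8\exp\{-\chi^2(\mathbb Q_1,\mathbb Q_0)\}.
\end{equation}
Fix an integer $q>s$. All moments of $K$ of positive order vanish. If $\norm{u}_1\lesssim1$ and all derivatives of order $q$ satisfy $\norm{\partial^qu}_1\lesssim\eta^{-q}$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
 \norm{u-K_h\star u}_1\lesssim\min\{1,(h/\eta)^q\}\le(h/\eta)^s\qquad(h>0).
\end{equation}
Let $p_{\rm C}(x)=\prod_{l=1}^d\{\pi(1+x_l^2)\}^{-1}$. Since $\psi$ gives positive mass to a bounded set, $p_{\rm C}\star\psi\gtrsim p_{\rm C}$.

For rank kernels we write $x=(x_1,\bar x)$. Fix $w\in C_c^\infty((0,1))$ with $\int w^2=1$ that is orthogonal to all polynomials of degree at most $m+\beta+3$. Its derivative $\dot w$ has the same orthogonality. With $v_1,v_2$ from Lemma \ref{lgain}, a \emph{spike} on the interval $(t,t+\eta)\subset(0,1)$ is the function
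\[
 S_{t,\eta}(x)=\frac1\eta\Big\{w\Big(\frac{x_1-t}\eta\Big)v_1(\bar x)+\dot w\Big(\frac{x_1-t}\eta\Big)v_2(\bar x)\Big\}.
\]
It has integral zero and satisfies \eqref{taylor}.

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}}
\begin{proof}
\emph{Step 1: the radius.} If $X$ has a density in $\F(s,L_0)$, then $RX$ has a density in $\F(s,L_0R^{-s})$. Observing $RX+\epsilon$ is equivalent to observing $X+\epsilon/R$, and $\epsilon/R$ satisfies (A2). Dilation preserves each rank kernel and both classes of kernels in (i). It thus suffices to prove the bounds for every $\psi$ and one radius $L_0$ that does not depend on $\psi$. Below, $c\in(0,1]$ is a small constant, and the radius obtained from \eqref{taylor} depends on neither $c$ nor $\psi$.

\emph{Step 2: the parametric bound.} Suppose that $\theta(f^0)\ne\theta(f^1)$ for some $f^0,f^1\in\F$. Put $f^t=(1-t)f^0+tf^1\in\F$. The polynomial $t\mapsto\theta(f^t)$ has a non-zero derivative at some $t\in(0,1)$. Also
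\[
 \chi^2(f^{t+a}\star\psi,f^t\star\psi)\le\frac{2a^2}{\min\{t,1-t\}} .
\]
With $a=n^{-1/2}$, \eqref{lecam} gives $\mathcal R_n(k)\gtrsim n^{-1/2}$.

\emph{Step 3: part (i).} Let $\eta=n^{-1/(2s+2\beta)}/2$ and $u(x)=K(x)\cos(x_1/\eta)$, and let $\mathbf e$ be the first unit vector. The function $\Phi_u$ is supported in two cubes of radius $1$ around $\pm\mathbf e/\eta$, and $\Phi_u(\mathbf e/\eta)=1/2$. In particular $\int u=0$. As $K$ is a Schwartz function, $f=p_{\rm C}+c\eta^su$ is a density for small $c$. By \eqref{taylor}, $f$ and $p_{\rm C}$ lie in $\F(s,L_0)$.

By (A2), the derivatives of $\Phi_u\Phi_\psi$ up to order $2d$ have $L^1$ norm $O(\eta^\beta)$. Hence $|u\star\psi|\lesssim\eta^\beta p_{\rm C}$, and
\[
 \chi^2(f\star\psi,p_{\rm C}\star\psi)\lesssim\eta^{2s+2\beta}\lesssim1/n .
\]
The kernel $m^{-1}\sum_i\cos(x_{i1}/\eta)$ has $\theta(f)=\operatorname{Re}\Phi_f(\mathbf e/\eta)$, which exceeds $\theta(p_{\rm C})$ by $c\eta^s/2$. The shift invariant kernel $\binom m2^{-1}\sum_{i<i'}\cos((x_{i1}-x_{i'1})/\eta)$ has $\theta(f)=|\Phi_f(\mathbf e/\eta)|^2$. Since $\Phi_{p_{\rm C}}>0$, this exceeds $\theta(p_{\rm C})$ by at least $c^2\eta^{2s}/4$. Now apply \eqref{lecam}. The term $n^{-1/2}$ comes from Step 2, applied to the second kernel with a fixed $\eta$.

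\emph{Step 4: one spike.} Let $k$ be as in (ii), take $f_0$ from Lemma \ref{lgain}, and put $\eta=n^{-1/(2s+2\gamma)}$. Choose a smooth compactly supported density $p_*$ that does not depend on $x_1$ for $x_1\in[0,1]$ and is positive on $[0,1]\times(\operatorname{supp}v_1\cup\operatorname{supp}v_2)$. Define
\[
 f_*(x)=(1-\eta^s)f_0(x)+\eta^{s-1}p_*(x_1/\eta,\bar x),\qquad f=f_*+c\eta^sS_{0,\eta}.
\]
For small $c$ both are densities, and they lie in $\F(s,L_0)$ by \eqref{taylor}. For large $n$, Lemma \ref{lgain} gives $\theta(f)-\theta(f_*)\gtrsim\eta^{2s}$. Since $f_*\ge f_0/2$, Lemma \ref{lgram} gives $\chi^2(f\star\psi,f_*\star\psi)\lesssim\eta^{2s+2\gamma}=1/n$. So $\mathcal R_n(k)\gtrsim n^{-s/(s+\gamma)}$. This also shows that $\theta$ is not constant on $\F$, so Step 2 applies.

\emph{Step 5: many hidden spikes.} It remains to prove $\mathcal R_n(k)\gtrsim r_n$ for $1\le s\le\gamma$. Let $j_*$ be the largest integer with $2^{j_*(s+\gamma)}\le1/\omega$. For the levels
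\[
 j_*-\frac{j_*}{8(s+\gamma)}\le j\le j_*
\]
put
\[
 N_j=\big\lfloor2^{-j(s+\gamma)}/\omega\big\rfloor\ge1,\qquad a_j=c\,\omega2^{j\gamma},\qquad
 N=\sum_jN_j,\qquad T=\lceil2^{j_*/4}\rceil .
\]
Then $N\lesssim2^{j_*/8}$. All widths $2^{-j}$ are at most $H=2^{-15j_*/16}$, and $H\le1/(NT)$ for large $n$.

Split the points $l/(NT)$, $0\le l<NT$, into $N$ groups of size $T$, and assign $N_j$ groups to level $j$. From each group draw one point $t$, uniformly and independently. If the group has level $j$, add $a_jS_{t,2^{-j}}$ to $f_0$. Call the resulting function $f$.

The spikes sit on disjoint intervals, and $N_ja_j\le c2^{-js}$. As $s\ge1$, this gives $|f-f_0|\le Cc$. The difference is supported in a fixed compact set on which $f_0$ is bounded below, so $f$ is a density for small $c$. By \eqref{taylor},
\[
 \norm{f-K_h\star f}_1\lesssim h^s+\sum_j2^{-js}\min\{1,(2^jh)^q\}\lesssim h^s .
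\]
So $f\in\F(s,L_0)$. Moreover,
\[
 \sum_jN_ja_j^2\asymp c^2\omega\sum_j2^{j(\gamma-s)}\asymp c^2r_n ,
\]
where for $s=\gamma$ we use that the number of levels is of order $\log n$. By Lemma \ref{lgain}, every realization satisfies $\theta(f)-\theta(f_0)\gtrsim c^2r_n$.

Let $\mathbb Q_1$ be the resulting mixture, and let $\tilde f$ be an independent copy of $f$. With the bilinear form $\Gamma$ of Lemma \ref{lgram},
\[
 1+\chi^2(\mathbb Q_1,\mathbb Q_0)=\E\{1+\Gamma(f-f_0,\tilde f-f_0)\}^n\le\E\exp\{n\Gamma(f-f_0,\tilde f-f_0)\}.
\]
The inequality holds because $1+\Gamma(f-f_0,\tilde f-f_0)=\Gamma(f,\tilde f)\ge0$. Expand the exponent into $N^2$ pairs of spikes. By Lemma \ref{lgram}, the pairs at different points contribute in total at most
\[
 CN^2(HNT)^2\log n\lesssim2^{-7j_*/8}\log n\to0 .
\]
A pair at the same point contributes at most $Cc^2\log n$. Such a coincidence occurs in each group with probability $1/T$, independently across groups. Therefore
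\[
 1+\chi^2(\mathbb Q_1,\mathbb Q_0)\le e^{o(1)}\big(1+n^{Cc^2}/T\big)^N\le\exp\big\{o(1)+n^{Cc^2}N/T\big\}.
\]
The ratio $N/T\lesssim2^{-j_*/8}$ is bounded by a negative power of $n$. For small $c$ the right side thus tends to $1$, and \eqref{lecam} completes the proof.
\end{proof}

\begin{Lemma}\label{lgain}
Let $k$ be a symmetric rank kernel that is not almost everywhere constant. Then $d\ge2$. After relabelling the coordinates and possibly replacing $k$ by $-k$, there are $v_1,v_2\in C_c^\infty(\R^{d-1})$, a density $f_0$ and $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] $f_0\gtrsim p_{\rm C}$, all derivatives of $f_0$ are integrable, and $f_0$ does not depend on $x_1$ for $x_1\in[0,1]$.
\item[(b)] Let $S_1,\dots,S_N$ be spikes on disjoint intervals. Let $f_*$ be a density with $\norm{f_*-f_0}_1\le c_0$ that does not depend on $x_1$ within each of these intervals. If $\sum_ia_i^2\le c_0$, then
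\[
 \theta\Big(f_*+\sum_ia_iS_i\Big)-\theta(f_*)\ge c_0\sum_ia_i^2 .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Any two rank patterns without ties are connected by exchanges of adjacent ranks in one coordinate at a time. One such exchange must change $k$. After relabelling, it exchanges the first coordinates of $y_1$ and $y_2$ in a configuration $y_1,\dots,y_m$. By the symmetry of $k$ this is impossible if $d=1$.

Applying increasing maps to the coordinates, we may assume that $y_{11},y_{21}\in(0,1)$ and $|y_{i1}|\ge3$ for $i\ge3$. We may also assume that all coordinate differences other than $y_{11}-y_{21}$ have modulus at least $3$. Define
\begin{align*}
 G(x_3,\dots,x_m)&=k\big((1,\bar y_1),(0,\bar y_2),x_3,\dots,x_m\big)\\
 &\quad-k\big((0,\bar y_1),(1,\bar y_2),x_3,\dots,x_m\big).
\end{align*}
Then $G(y_3,\dots,y_m)\ne0$. Let $v_1,v_2,p_3,\dots,p_m$ be smooth densities supported within distance $1$ of $\bar y_1,\bar y_2,y_3,\dots,y_m$, respectively.

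Fix $x_3,\dots,x_m$ in the union of the supports of the $p_i$. For fixed $\bar x_1,\bar x_2$ and distinct $x_{11},x_{21}\in(0,1)$, the kernel is an affine function of $\1\{x_{11}>x_{21}\}$. If $\bar x_1\in\operatorname{supp}v_1$ and $\bar x_2\in\operatorname{supp}v_2$, its slope is $G(x_3,\dots,x_m)$. We have $\int w=\int\dot w=0$ and
\[
 \iint_{a>b}w(a)w(b)=\iint_{a>b}\dot w(a)\dot w(b)=0,\qquad
 \iint_{a>b}w(a)\dot w(b)=\int w^2=1 .
\]
By the symmetry of $k$, the two mixed terms in $S\otimes S$ contribute equally. So every spike $S$ satisfies
\[
 \iint k(x_1,\dots,x_m)S(x_1)S(x_2)\,dx_1\,dx_2=2G(x_3,\dots,x_m).
\]
For $p=\sum_{i\ge3}\mu_ip_i$, the number $\Lambda(S,S,p^{[m-2]})$ is therefore a homogeneous polynomial in $\mu$ that does not depend on $S$. The coefficient of $\mu_3\cdots\mu_m$ is $2(m-2)!\,G(y_3,\dots,y_m)\ne0$. Hence the polynomial is non-zero at some probability vector $\mu$. Changing the sign of $k$ if necessary, we call its value $3c_1>0$.

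Flatten the first factor of $p_{\rm C}$ smoothly on $[0,1]$ to obtain a density $p_0$ with the properties in (a). Put $f_0=(1-\mu_0)p+\mu_0p_0$ with a small $\mu_0>0$. Then (a) holds, because $p$ vanishes for $x_1\in[0,1]$. The $L^1$ norms of all spikes are bounded by one constant. For small $\mu_0$ and $c_0$ we thus have
\begin{equation}\label{curv}
 \Lambda(S,S,f_*^{[m-2]})\ge2c_1\qquad\text{for every spike }S .
\end{equation}
If $m=2$, then $G$ is a constant, and $f_0=p_0$ gives the same conclusion.

Now expand $\theta(f_*+\sum_ia_iS_i)$ multilinearly. We claim that a term vanishes if some spike occurs in it exactly once, say as the first argument. Let $(t,t+\eta)$ be its interval. Fix all $\bar x_l$. Fix the set of indices $l\ge2$ with $x_{l1}\in(t,t+\eta)$, and fix $x_{l1}$ for the other indices $l\ge2$. While the first coordinates with indices in this set vary over the interval, the corresponding factors stay constant, since each is $f_*$ or zero. The kernel depends only on the ordering of these coordinates and $x_{11}$. Integrating them out leaves a polynomial in $x_{11}$ of degree at most $m-1$. It is orthogonal to the rescaled $w$ and $\dot w$, which proves the claim.

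By \eqref{curv}, the surviving terms with two spike arguments sum to at least $2c_1\sum_ia_i^2$. In a surviving term with $r\ge3$ spike arguments, equal spikes form groups of sizes $r_1,r_2,\dots\ge2$. Each of the finitely many groupings contributes at most
\[
 C\prod_l\sum_i|a_i|^{r_l}\le C\Big(\sum_ia_i^2\Big)^{r/2}.
\]
This proves (b) for small $c_0$.
\end{proof}

\begin{Lemma}\label{lgram}
Let $\Gamma(u,v)=\int(u\star\psi)(v\star\psi)/(f_0\star\psi)$. For spikes with widths $\eta,\tilde\eta\le H$ and $t\ne\tilde t$,
\[
 \Gamma(S_{t,\eta},S_{t,\eta})\lesssim\eta^{2\gamma},\qquad
 |\Gamma(S_{t,\eta},S_{\tilde t,\tilde\eta})|\lesssim(\eta\tilde\eta)^\gamma\frac{H^2}{|t-\tilde t|^2}.
\]
\end{Lemma}
\begin{proof}
We have $(S_{t,\eta}\star\psi)(z)=\eta^{-1}U((z_1-t)/\eta,\bar z)$, where
\[
 \Phi_U(\tau)=\big\{\Phi_w(\tau_1)\Phi_{v_1}(\bar\tau)+\Phi_{\dot w}(\tau_1)\Phi_{v_2}(\bar\tau)\big\}\,\Phi_\psi(\tau_1/\eta,\bar\tau).
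\]
Differentiate the last factor $l\le3$ times in $\tau_1$ and at most twice in each other variable. By (A2), the result is $O(\eta^\beta|\tau_1|^{-\beta-l})$. The first factor is a Schwartz function that vanishes at $\tau_1=0$ to an order greater than $\beta+3$. The corresponding derivatives of $\Phi_U$ therefore have $L^1$ norm $O(\eta^\beta)$, and integration by parts gives
\[
 |(S_{t,\eta}\star\psi)(z)|\lesssim\eta^{\beta-1}\Big(1+\frac{|z_1-t|}\eta\Big)^{-3}\prod_{l\ge2}(1+z_l^2)^{-1}.
\]
We have $f_0\star\psi\gtrsim p_{\rm C}$ and $1+z_1^2\lesssim(1+|z_1-t|/\eta)(1+|z_1-\tilde t|/\tilde\eta)$. Hence any two spikes satisfy
\[
 |\Gamma(S_{t,\eta},S_{\tilde t,\tilde\eta})|\lesssim(\eta\tilde\eta)^{\beta-1}
 \int\Big(1+\frac{|z_1-t|}\eta\Big)^{-2}\Big(1+\frac{|z_1-\tilde t|}{\tilde\eta}\Big)^{-2}dz_1 .
\]
For equal spikes the integral is $O(\eta)$. If $t\ne\tilde t$, every $z_1$ is at distance at least $|t-\tilde t|/2$ from one of the two points. The integral is then at most
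\[
 C\,\frac{\eta\tilde\eta(\eta+\tilde\eta)}{|t-\tilde t|^2}\le2C\,\frac{(\eta\tilde\eta)^{1/2}H^2}{|t-\tilde t|^2}.\qedhere
\]
\end{proof}

\subsection{Bootstrap}

\noindent\textbf{Proof of Theorem \ref{t4}}
\begin{proof}
Let $P_n^*$ be the empirical measure of the resample. Apply Lemma \ref{lmom} with multinomial weights and $v=f_h$, and subtract the expansion \eqref{lin}. This gives
\[
 \hat\theta_h^*-\hat\theta_h=m(P_n^*-P_n)I_h+R^*,\qquad\norm{R^*}_{L^2}\lesssim(nh^{2\beta})^{-1}.
\]
Given the data, the linear term is an average of $n$ iid centred variables bounded by $Ch^{-\beta}$. Their variance is
\[
 \hat\sigma^2=\frac1n\sum_{i=1}^nY_i^2-\Big(\frac1n\sum_{i=1}^nY_i\Big)^2,\qquad Y_i=m\{I_h(Z_i)-PI_h\}.
\]
Since $\E Y_1^4\lesssim h^{-2\beta}\sigma_h^2$ and $\sigma_h\lesssim h^{-\beta}$, we have $\E|\hat\sigma^2-\sigma_h^2|\lesssim h^{-\beta}\sigma_h/\sqrt n$. Hence $\E|\hat\sigma-\sigma_h|\lesssim h^{-\beta}/\sqrt n$, which is trivially true if $\sigma_h=0$.

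Apply \eqref{meanclt} conditionally to the Wasserstein distance, and Minkowski's inequality to $\hat v$. Both quantities in the theorem are then bounded, before taking expectations, by
\[
 \{\E^*(R^*)^2\}^{1/2}+\frac{Ch^{-\beta}}n+\frac{|\hat\sigma-\sigma_h|}{\sqrt n}.
\]
The expectation of this sum is $O((nh^{2\beta})^{-1})$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor}}
\begin{proof}
In both cases $\sqrt n(\bar\theta-\theta)/\sigma_h\to\N(0,1)$ in law and $\sqrt nh^{2\beta}\sigma_h\to\infty$. As $\sigma_h\lesssim h^{-\beta}$, it follows that $\sqrt nh^\beta\to\infty$ and $\sigma_h/\sqrt n\to0$. Theorem \ref{t4} gives $\sqrt n\,q^*_{1-\alpha}/\sigma_h\to z_{1-\alpha}$ in probability.

Thus $\bar\theta\to\theta$ and $q^*_{1-\alpha}\to0$ in probability, which settles the cases $|\theta|\ne\Delta$. If $|\theta|=\Delta>0$, then $|\bar\theta|-|\theta|=\operatorname{sgn}(\theta)(\bar\theta-\theta)$ with probability tending to one, and the limit is $\alpha$. In case (a) all approximations are uniform over $\F$. The same argument therefore applies along $f_n$ and gives the local power.
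\end{proof}

\begin{thebibliography}{99}

\bibitem[Bastian and Bissantz(2025)]{BB}
Bastian, P. and Bissantz, N. (2025). Detecting relevant dependencies under measurement error with applications to the analysis of planetary system evolution. arXiv:2504.05055.

\bibitem[Benjrada et al.(2026)]{BDL}
Benjrada, M. E., Durot, C. and Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

\bibitem[Bergsma and Dassios(2014)]{BD}
Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli} 20, 1006--1028.

\bibitem[Bickel and Ritov(1988)]{BR}
Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

\bibitem[Butucea(2007)]{Butucea}
Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.

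\bibitem[Butucea and Comte(2009)]{BC}
Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.

\bibitem[Cai and Low(2005)]{CL}
Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33, 2930--2956.

\bibitem[Collier et al.(2017)]{CCT}
Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.

\bibitem[Dattner(2013)]{Dattner}
Dattner, I. (2013). Deconvolution of $P(X<Y)$ with supersmooth error distributions. \emph{Statist. Probab. Lett.} 83, 1880--1887.

\bibitem[Dattner et al.(2011)]{DGJ}
Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. \emph{Ann. Statist.} 39, 2477--2501.

\bibitem[Davies and Kovac(2001)]{DK}
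Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.

\bibitem[Fan(1991)]{Fan}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

\bibitem[Gin\'e and Nickl(2008)]{GN}
Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 47--61.

\bibitem[Goldstein(2010)]{Goldstein}
Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 1672--1689.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

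\bibitem[Kitagawa et al.(2018)]{KNS}
Kitagawa, T., Nybom, M. and Stuhler, J. (2018). Measurement error and rank correlations. cemmap working paper CWP28/18.

\bibitem[Milo\v{s}evi\'c and Petrovi\'c(2026)]{MP}
Milo\v{s}evi\'c, B. and Petrovi\'c, A. (2026). Testing independence in the presence of measurement errors via generalized distance correlation. arXiv:2612.04179.

\bibitem[S\"ohl and Trabs(2012)]{ST}
S\"ohl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. \emph{Electron. J. Stat.} 6, 2486--2518.

\bibitem[Stute(1984)]{Stute}
Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. \emph{Ann. Probab.} 12, 361--379.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
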